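# A Sharp Horizon-Free Bound on the Sim2Real Occupancy Ratio for Low-Rank Simulators with Relative Transition Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-environment policy evaluation reweights simulator rollouts by the ratio $w$ of a policy's real occupancy to its simulated occupancy. The approach rests on the expectation that an accurate simulator makes $w$ close to 1. Existing guarantees of this kind deteriorate with the horizon, the mixing time, or the number of states. We prove one that depends on none of them. If the simulator's transition kernel has rank $r$, and every real transition probability is within a factor $e^{\pm\varepsilon}$ of the simulated one, then
$$e^{-(4r-3)\varepsilon}\le w\le e^{(4r-3)\varepsilon}$$
for every stationary policy and discount factor, on any state space. The real dynamics need not be low-rank, stationary, or Markov. The constant $4r-3$ is optimal for every $r$ and every $\varepsilon>0$.

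We then replace rank by a separation number. Its finiteness is necessary and sufficient for a horizon-free bound to hold uniformly over the simulators obtained from a given one by nonnegative mixing and reweighting. Finally, suppose the gap to a rank-$r$ simulator is log-linear in bounded features with nondegenerate covariance. Then $n$ real transitions determine the log-return of every stationary policy, for all nonnegative rewards and discount factors, to within $O(r/\sqrt n)$. This order is optimal.

## 1 Introduction

A robot policy developed in simulation has to be assessed before it runs on hardware. Katdare, Jiang and Driggs-Campbell [1] study this task as *off-environment policy evaluation*, where the evaluator has an imperfect simulator and real transitions drawn from a distribution $\mu$. They factor the weight of Marginalized Importance Sampling (MIS) as
$$\frac{d_{te}}{\mu}=\underbrace{\frac{d_{tr}}{\mu}}_{\beta}\cdot\underbrace{\frac{d_{te}}{d_{tr}}}_{w},$$
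where $d_{tr}$ and $d_{te}$ are the target policy's occupancies in the simulator and in the real world. The factor $\beta$ can be learned from samples of both distributions. The factor $w$ cannot, and the argument for the method is that $w$ should be near 1 for a good simulator. This premise is not proved in [1], whose sample bound takes the range of the weight class as given.

Two obstacles stand in the way of a proof. (1) *Compounding:* an error of $e^{\varepsilon}$ per step becomes $e^{H\varepsilon}$ over $H$ steps, and marginalizing need not cancel it. A small bias in a random walk changes its occupancy exponentially in the distance travelled. (2) *Large state spaces:* classical perturbation theory removes the horizon at the price of a mixing time or of the number of states. The first is unavailable when failures are irreversible, and the second when states are continuous.

We show that the compounding of relative errors is limited by how many situations the simulator can keep apart over one transition. For a low-rank simulator this number is at most the rank, however complicated the errors are.

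The paper has three contributions. (1) For rank-$r$ simulators with two-sided relative error $\varepsilon$, we find the exact worst case of $|\log w|$, namely $(4r-3)\varepsilon$. We also obtain a simulation lemma, $|J_{te}-J_{tr}|\le r\varepsilon$ for rewards in $[0,1]$, with rank in place of the horizon (Section 4). (2) We extend the bound to simulators of any rank through their separation numbers, and prove a converse over the family that a simulator generates (Section 4). (3) For a log-linear gap with nondegenerate features, we give a directly supervised estimator whose real sample complexity is independent of the horizon and optimal in the rank (Section 5).

## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be measurable state and action spaces, and write $x=(s,a)\in\mathcal X$. The simulator has transition kernel $P_{tr}$ and initial distribution $d_0$. A stationary policy $\pi$ turns it into a Markov chain on $\mathcal X$, with initial law $\rho=d_0\times\pi$ and kernel
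$$M(x,ds'\,da')=P_{tr}(ds'\mid x)\,\pi(da'\mid s').$$
For $\gamma\in[0,1)$, the simulated occupancy is $d_{tr}=(1-\gamma)\sum_{t\ge0}\gamma^t\rho M^t$. The real world produces a process $x_0,x_1,\dots$, with occupancy $d_{te}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x_t)$. When the real world is Markov, $P_{te}$ denotes its kernel. A known reward $R\ge0$ gives the returns $J_{tr}=\mathbb E_{d_{tr}}[R]$ and $J_{te}=\mathbb E_{d_{te}}[R]$. We call a bound *horizon-free* if it is uniform in $\gamma$.

**Relative error:** Two measures $\nu,\nu'$ are *$\varepsilon$-close* if $e^{-\varepsilon}\nu\le\nu'\le e^{\varepsilon}\nu$. Two kernels are $\varepsilon$-close if this holds at every input.

**Rank:** Write $Mg(x)=\int g(y)M(x,dy)$. The *rank* of a kernel is the dimension of $\{Mg:g\text{ bounded}\}$. On a finite space this is the matrix rank. If $P_{tr}(\cdot\mid x)=\sum_{i=1}^r u_i(x)\nu_i(\cdot)$, with possibly signed factors, then $M$ has rank at most $r$ for every policy. This is the low-rank MDP model [2, 3].

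## 3 Related Work

### 3.1 Sensitivity of Markov Models

Earlier bounds fall into three groups.

(1) **Horizon-dependent bounds:** The simulation lemma [4] bounds the error in normalized return by the per-step total variation error times the effective horizon. Lobel and Parr [5] give its tight form.

(2) **Mixing-dependent bounds:** Condition numbers for stationary distributions are usually expressed through passage times or ergodicity coefficients [6]. Thiede, Van Koten and Weare [7] give sharp entrywise sensitivities in terms of hitting probabilities.

(3) **State-dependent bounds:** The closest result is O'Cinneide's theorem [8]. It implies that $\varepsilon$-close irreducible chains on $S$ states have stationary distributions within $e^{\pm2S\varepsilon}$ of each other; see also [9]. Finite-horizon analogues underlie horizon-independent tabular reinforcement learning [10, 11]. For example, [11, Lemma 5] gives the factor $e^{\pm4S\varepsilon}$.

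To our knowledge, no bound of the third kind was known in terms of rank. It does not follow by applying [8] to latent states. A low-rank kernel need not have a small latent-state representation [3], and an $\varepsilon$-close perturbation generally has full rank.

### 3.2 Off-Environment Evaluation

(1) **MIS:** Marginalized weights are usually inferred from the Bellman flow equation [12, 13]. Recent work shows that realizability of the ratio suffices under coverage [14]. These works concern learning the ratio, while our main theorem bounds the ratio itself.

(2) **Simulator correction:** Eysenbach et al. [15] learn the ratio of real to simulated *transitions* by classification. Chowdhury et al. [16] analyze exponential-family transition models, with guarantees polynomial in the horizon. The likelihood fit in Section 5 is of this standard type. The new part is its horizon-free guarantee.

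Our proofs use familiar tools: restart chains, level sets, Jensen's inequality and diagonal dominance. The separation number is a nonnegative analogue of border subrank in the sense of Strassen [17].

## 4 Bounding the Weight

**Compare the two ends of a transition:** Adding restarts makes both occupancies stationary. Draw a simulated transition $(X,Y)$, and let $Z$ be the ratio of its real frequency to its simulated frequency. Then $w(X)$ and $w(Y)$ have the same law, and each is a conditional mean of $Z$. An accurate simulator keeps $Z$ close to $w(X)$. Jensen's inequality then forces $Z$ to be close to $w(Y)$ on average, separately at every level of $w$.

**Count the levels:** For each level $t$, some event about the next state therefore indicates that the previous state had weight near $t$. We show that levels a factor $e^{4\varepsilon}$ apart give linearly independent predictions $Mg$. A rank-$r$ simulator has room for only $r$ of them.

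The argument needs one assumption about the real world.

**Assumption 1 (Relative error).** The law of $x_0$ is $\varepsilon$-close to $\rho$. For every $t$, the conditional law of $x_{t+1}$ given $x_0,\dots,x_t$ is $\varepsilon$-close to $M(x_t,\cdot)$.

This holds if $P_{te}$ is $\varepsilon$-close to $P_{tr}$ and both use the same $d_0$ and $\pi$. It also allows errors that depend on time or history. It covers ordinary off-policy evaluation as well, when two $\varepsilon$-close policies act in one environment.

Under Assumption 1 the two laws of $x_t$ are $(t+1)\varepsilon$-close. The occupancies are therefore mutually absolutely continuous, and $w=d_{te}/d_{tr}$ is positive and finite almost everywhere. All bounds on $w$ are meant almost everywhere.

**Theorem 4.1.** *Suppose that $M$ has rank at most $r$ and that Assumption 1 holds. Then, for every $\gamma\in[0,1)$,*
$$|\log w|\le(4r-3)\,\varepsilon .$$
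*For every $r\ge1$ and $\varepsilon>0$, there are Markov examples with $3r$ states and one action in which $\log w$ comes arbitrarily close to either endpoint.*

In the setting of [1], the weight class can thus be clipped to $e^{\pm(4r-3)\varepsilon}$ without losing realizability. Moreover $d_{te}/\mu\le e^{(4r-3)\varepsilon}\beta$, so data that cover the simulated occupancy also cover the real one.

**Corollary 4.2.** *Let $c=(4r-3)\varepsilon$. Under the hypotheses of Theorem 4.1:*

*(a) $e^{-c}J_{tr}\le J_{te}\le e^{c}J_{tr}$ for every $R\ge0$. The same factors bound the undiscounted expected total reward, and the probability of ever entering an absorbing set.*

*(b) If $0\le R\le1$, then $|J_{te}-J_{tr}|\le\tanh\big((r-\tfrac12)\varepsilon\big)\le r\varepsilon$.*

*(c) If the hypotheses hold for every policy in a class $\Pi$, and $\hat\pi$ maximizes $J_{tr}$ over $\Pi$, then $J_{te}(\hat\pi)\ge e^{-2c}\sup_{\pi\in\Pi}J_{te}(\pi)$.*

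*(d) If the rank hypothesis is imposed only on the $k$-step kernel $M^k$, then $|\log w|\le kc$.*

Part (a) transfers failure probabilities in relative terms, however small they are. Part (d) allows simulators in which noise takes several steps to reach all coordinates.

**Beyond rank:** A *reduction* of $M$ is a square matrix
$$G_{ij}=\int Mg_j\,dm_i,$$
where the $m_i$ are finite nonnegative measures and the $g_j$ are bounded nonnegative functions. On a finite space, reductions are the square products $UMV$ with $U,V\ge0$. They mix and reweight the simulator's inputs and outcomes. A reduction of a reduction is again a reduction.

For $\kappa\ge1$, the *separation number* $N_\kappa(M)$ is the supremum of the sizes of reductions that satisfy
$$G_{jj}>\kappa\sum_{i\ne j}G_{ij}\qquad\text{for every }j. \tag{1}$$
It counts the sources that can each be recognized, with odds better than $\kappa$ to 1, from some outcome of a single transition. It is at least 1 and is nonincreasing in $\kappa$. A matrix satisfying (1) is strictly diagonally dominant and hence nonsingular. A reduction cannot have larger rank than $M$, so
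$$N_1(M)\le\operatorname{rank}(M). \tag{2}$$

**Theorem 4.3.** *Suppose that Assumption 1 holds and that $N=N_\kappa(M)$ is finite for some $\kappa\ge1$. Let $\ell=1+(3\kappa-2)(e^\varepsilon-1)$, and let $w_{\min}$ and $w_{\max}$ be the essential infimum and supremum of $w$. Then*
$$|\log w|\le4N\log\ell-3\varepsilon,\qquad \log\frac{w_{\max}}{w_{\min}}\le4N\log\ell-2\varepsilon. \tag{3}$$
*In particular,*
$$|\log w|\le\min\big\{12\kappa N\varepsilon,\ (4N-3)\varepsilon+4N\log(3\kappa-2)\big\}. \tag{4}$$

It is therefore enough for the simulator to be low-rank up to a constant factor. The resulting bound still vanishes with $\varepsilon$.

**Corollary 4.4.** *If $M$ is $\varepsilon_0$-close to a kernel of rank at most $r$, then Assumption 1 implies $|\log w|\le12e^{2\varepsilon_0}r\varepsilon$.*

**A converse:** Let $\Gamma_M(\varepsilon)$ be the supremum of $|\log w|$ over all finite-state simulators whose transition matrix is a reduction of $M$, all initial laws, all discount factors, and all real processes satisfying Assumption 1 for that simulator.

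**Theorem 4.5.** *Let $N_\infty=\min_{\kappa\ge1}N_\kappa(M)$. If $N_\infty=\infty$, then $\Gamma_M(\varepsilon)=\infty$ for every $\varepsilon>0$. Otherwise there is a constant $C$, depending only on $M$, such that for every $\varepsilon>0$,*
$$(4N_\infty-3)\varepsilon\ \le\ \Gamma_M(\varepsilon)\ \le\ \min\{C\varepsilon,\ (4N_\infty-3)\varepsilon+C\}.$$

So $N_\infty$ decides whether this family admits a horizon-free bound. It also determines the worst-case ratio up to a constant factor that does not depend on $\varepsilon$.

## 5 A Directly Supervised Estimator

The bounds above suggest a way to avoid learning $w$ through the Bellman flow equation. We can correct the simulator one transition at a time, and use Corollary 4.4 to control the effect of the remaining error.

**Correct the simulator:** Fix features $\phi(x,s')\in\mathbb R^p$ with $\|\phi\|_2\le1$. For $\|\theta\|_2\le B$, define
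$$P_\theta(ds'\mid x)\propto e^{\theta^\top\phi(x,s')}P_{tr}(ds'\mid x).$$
The data are $n$ independent transitions with $x_i\sim\mu$ and $s_i'\sim P_{te}(\cdot\mid x_i)$.

**Final estimator:** Let $\hat\theta$ minimize the convex loss
$$L_n(\theta)=\frac1n\sum_{i=1}^n\Big[\log\mathbb E_{s'\sim P_{tr}(\cdot\mid x_i)}e^{\theta^\top\phi(x_i,s')}-\theta^\top\phi(x_i,s_i')\Big]$$
over $\|\theta\|_2\le B$. Let $\hat J(\pi)$ be the return of $\pi$ under $P_{\hat\theta}$, which can be simulated from $P_{tr}$ by rejection sampling. We count only real samples and treat simulator expectations as exact.

**Assumption 2 (Log-linear gap).** $P_{te}$ is $\zeta$-close to $P_{\theta^*}$ for some $\|\theta^*\|_2\le B$ and $\zeta\ge0$.

**Assumption 3 (Feature excitation).** $\mathbb E_{x\sim\mu}\big[\mathrm{Cov}_{s'\sim P_{tr}(\cdot\mid x)}\,\phi(x,s')\big]\succeq\lambda I$ for some $\lambda>0$.

**Theorem 5.1.** *Suppose that $P_{tr}$ has rank at most $r$ and that Assumptions 2 and 3 hold. Let $\delta\in(0,1)$ and $n\ge8\lambda^{-1}\log(2p/\delta)$. With probability at least $1-\delta$, simultaneously for all stationary policies, initial distributions, discount factors and rewards $R\ge0$,*
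$$e^{-\alpha}J_{te}(\pi)\le\hat J(\pi)\le e^{\alpha}J_{te}(\pi),\qquad \alpha=\frac{60e^{6B}r}{\lambda}\left(\zeta+6\sqrt{\frac{\log(2/\delta)}{n}}\right).$$

Neither $P_{te}$ nor $P_{\hat\theta}$ has to be low-rank. The data must excite the features of the gap, but need not cover any policy's occupancy. The misspecification $\zeta$ is also amplified by the rank rather than by the horizon.

**Theorem 5.2.** *For every $r\ge2$ and $n\ge1$, there are a simulator of rank at most $r$, a feature, a reward, a discount factor and two real environments with the following properties. Both environments satisfy Assumptions 2 and 3 with $p=B=\lambda=1$ and $\zeta=0$. Every estimator has $|\log(\hat J/J_{te})|\ge(r-1)/(3\sqrt n)$ with probability at least $1/4$ in one of them.*

## 6 Case Studies

**Discontinuous dynamics with Gaussian noise:** Let $\mathcal S$ be the ball of radius $L$ in $\mathbb R^D$. The next state is $F(x)+\mathcal N(0,\sigma^2I)$, conditioned to lie in $\mathcal S$. Let $F_{tr},F_{te}:\mathcal X\to\mathcal S$ be any measurable maps with $\|F_{te}-F_{tr}\|_2\le\Delta$ everywhere.

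Relative to a fixed measure, the next-state density is proportional to $\exp(F(x)^\top s'/\sigma^2)$. The two kernels are therefore $(2L\Delta/\sigma^2)$-close. For the same reason, rounding $F_{tr}$ to a $\sigma^2/(4L)$-net gives a $\frac12$-close kernel with at most $(1+8L^2/\sigma^2)^D$ distinct rows. Corollary 4.4 yields
$$|\log w|\le66\,(1+8L^2/\sigma^2)^D\,L\Delta/\sigma^2 .$$
For fixed $D$ this is polynomial in $1/\sigma$. The mixing time, by contrast, can be exponential in $L^2/\sigma^2$, as it is for two separated wells.

**Additive or one-sided accuracy is not enough:** Take two states. The simulator moves $1\to2$ with probability $\xi^2$ and $2\to1$ with probability $\xi$. In the real world both probabilities are $\xi^2$. The total variation error is at most $\xi$, and $P_{te}\le(1+\xi)P_{tr}$. Yet as $\gamma\to1$, the occupancies of state 2 tend to $\xi/(1+\xi)$ and $1/2$. Thus $w$ is unbounded as $\xi\to0$, already at rank 2.

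## 7 Limitations

(1) Assumption 1 requires real and simulated transitions to have the same support. It fails for a deterministic simulator with a wrong physical parameter. (2) The results concern stationary policies, discounted occupancies and their undiscounted limits. They do not cover a fixed finite horizon. (3) The lower bound in Theorem 4.5 concerns a family of simulators, and an individual member may be more stable. (4) Theorem 5.1 needs an approximately log-linear gap, and its simulation cost can still grow with the horizon. (5) We report no experiments.

## 8 Conclusion and Future Work

For low-rank simulators with relative transition error, we proved the premise behind off-environment MIS and found its exact constant. The separation number extends the result beyond rank. For a log-linear gap, the bound gives an estimator whose real sample complexity does not depend on the horizon. Fixed finite horizons, and richer models of the gap, remain open.

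## Appendix

### A.1 Proof of Theorem 4.3

We first set up the joint law of a transition and prove two lemmas. Fix any $b>e^\varepsilon$. At the end we let $b\downarrow e^\varepsilon$.

Let $M_\gamma(x,\cdot)=\gamma M(x,\cdot)+(1-\gamma)\rho$, and define two probability measures on $\mathcal X\times\mathcal X$:
$$\mathsf F_{tr}=d_{tr}\otimes M_\gamma,$$
$$\mathsf F_{te}=(1-\gamma)\sum_{t\ge0}\gamma^{t+1}\mathrm{Law}(x_t,x_{t+1})+(1-\gamma)\,d_{te}\otimes\mathrm{Law}(x_0).$$
Both marginals of $\mathsf F_{tr}$ equal $d_{tr}$, and both marginals of $\mathsf F_{te}$ equal $d_{te}$. By Assumption 1, $\mathsf F_{te}$ is $\varepsilon$-close to $d_{te}\otimes M_\gamma$, whose density with respect to $\mathsf F_{tr}$ is $w(x)$.

Let $(X,Y)\sim\mathsf F_{tr}$, $W=w(X)$ and $Z=(d\mathsf F_{te}/d\mathsf F_{tr})(X,Y)$. Then $\mathbb EW=1$, the variable $w(Y)$ has the same law as $W$, and almost surely
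$$W/b<Z<bW,\qquad\mathbb E[Z\mid X]=W,\qquad\mathbb E[Z\mid Y]=w(Y). \tag{5}$$

We use two concave tent functions on $(0,\infty)$:
$$\psi(z)=\min\{b-z,\ bz-1\},\qquad T(v)=\min\{b-v/b,\ b^2v-1\}.$$
The function $\psi$ peaks at 1 and is nonnegative exactly on $[1/b,b]$. The function $T$ is positive exactly on $(b^{-2},b^2)$, and peaks at
$$v_*=\frac{b(b+1)}{b^3+1}\in[1/b,1].$$
Its height satisfies
$$h:=T(v_*)=b-v_*/b=b^2v_*-1\le b-b^{-2}\le3(b-1). \tag{6}$$
Comparing the affine pieces and using (5) gives, for every $t>0$,
$$T(W/t)>\psi(Z/t)\quad\text{almost surely}. \tag{7}$$
Both tents grow at most linearly in absolute value, so all expectations below are finite. Finally, define the open interval
$$I=\big(\min\{w_{\min}/b,\ b^{-2}\},\ \max\{b\,w_{\max},\ b^2\}\big),$$
whose endpoints may at this stage be $0$ or $\infty$.

**Lemma A.1.** *For every $t\in I$ there is a measurable set $E\subseteq\mathcal X$ such that $\mathbb E[T(W/t)\,\mathbf 1_E(Y)]>0$.*

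*Proof.* We first show that
$$\mathbb E[\psi(Z/t)\mid X]\ge\min\{\psi(W/t),0\}. \tag{8}$$
Put $v=W/t$. Given $X$, the variable $Z/t$ lies in $[v/b,bv]$ and has mean $v$. If $v\notin[1/b,b]$, then $\psi$ is affine on this interval, and the left side of (8) equals $\psi(v)$. If $v\in[1/b,b]$, concavity bounds the left side below by the value of the chord at $v$:
$$\frac{b}{b+1}\psi(v/b)+\frac1{b+1}\psi(bv)=\frac{b(v-1)+(b-bv)}{b+1}=0.$$
This proves (8).

Let $E=\{y:t/b\le w(y)\le bt\}$. Apply (8), then the equality of the laws of $W$ and $w(Y)$, and then Jensen's inequality given $Y$:
$$\begin{aligned}\mathbb E\,\psi(Z/t)&\ge\mathbb E\min\{\psi(w(Y)/t),0\}\\&=\mathbb E[\psi(w(Y)/t)\,\mathbf 1_{E^c}(Y)]\ \ge\ \mathbb E[\psi(Z/t)\,\mathbf 1_{E^c}(Y)].\end{aligned} \tag{9}$$
Hence $\mathbb E[\psi(Z/t)\mathbf 1_E(Y)]\ge0$. If $d_{tr}(E)>0$, the lemma follows from (7).

Now suppose $d_{tr}(E)=0$. Then equality holds throughout (9). Let $\Lambda_y$ be the affine piece of $\psi$ that is active at $w(y)/t$. We have $\psi\le\Lambda_Y$, while (5) and equality in (9) give
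$$\mathbb E\,\Lambda_Y(Z/t)=\mathbb E\,\psi(w(Y)/t)=\mathbb E\,\psi(Z/t).$$
So $\psi(Z/t)=\Lambda_Y(Z/t)$ almost surely. Since $W\notin[t/b,bt]$ almost surely, (5) puts $Z$ strictly on the same side of $t$ as $W$. It follows that $w(X)$ and $w(Y)$ are almost surely on the same side of $t$.

Because $\mathsf F_{tr}\ge(1-\gamma)\,d_{tr}\otimes\rho$, this remains true for independent $X\sim d_{tr}$ and $Y\sim\rho$. By Fubini's theorem, the side on which $W$ lies is almost surely constant. There are two cases.

- If $W>bt$ almost surely, then $t\le w_{\min}/b$, so $t\in I$ forces $t>b^{-2}$. Since $W/t>v_*$, we get $\mathbb E\,T(W/t)=b-1/(bt)>0$.
- If $W<t/b$ almost surely, then $t\ge b\,w_{\max}$, so $t\in I$ forces $t<b^2$. Since $W/t<v_*$, we get $\mathbb E\,T(W/t)=b^2/t-1>0$.

In both cases the lemma holds with $\mathcal X$ in place of $E$. ∎

Define $f_t(v)=t^{1/4}T(v/t)$, with positive and negative parts $f_t^+$ and $f_t^-$. Let
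$$\ell_b=b+3(\kappa-1)(b-1)=1+(3\kappa-2)(b-1).$$

**Lemma A.2.** *If $t'/t\ge\ell_b^4$, then $f_t$ and $f_{t'}$ are never both positive. Moreover $\kappa f_t^+\le f_{t'}^-$ and $\kappa f_{t'}^+\le f_t^-$.*

*Proof.* By scaling, take $t=1$ and $t'=u^4$ with $u\ge\ell_b\ge b$. By (6),
$$h+u-b\ge\kappa h.$$
The two functions are positive on $(b^{-2},b^2)$ and $(u^4b^{-2},u^4b^2)$ respectively, and these intervals are disjoint. On the closure of either interval, the other function is affine and nonpositive. Each inequality therefore holds at the endpoints of its interval, and it remains to check it at the peak.

The peak of $f_1$ is at $v_*$ and has height $h$. There,
$$-f_{t'}(v_*)=u-b^2v_*/u^3\ge u-v_*/b=h+u-b\ge\kappa h.$$
The peak of $f_{t'}$ is at $u^4v_*$ and has height $uh$. There, using $u\ge b$ and $bv_*\ge1$,
$$-\frac{f_1(u^4v_*)}{u}=\frac{u^3v_*}{b}-\frac bu\ge ubv_*-1=h+(u-b)bv_*\ge\kappa h.$$
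This proves both inequalities. ∎

We now prove the theorem. Suppose that $\sup I/\inf I>\ell_b^{4N}$. Then $I$ contains points $t_0<\dots<t_N$ with consecutive ratios $\ell_b^4$. Let $E_j$ be the set that Lemma A.1 provides for $t_j$, and define
$$m_i(dx)=f_{t_i}^+(w(x))\,d_{tr}(dx),\qquad g_j=\gamma\mathbf 1_{E_j}+(1-\gamma)\rho(E_j).$$
Since $M$ preserves constants, $Mg_j(x)=M_\gamma(x,E_j)$. The corresponding reduction of $M$ is
$$G_{ij}=\mathbb E\big[f_{t_i}^+(W)\,\mathbf 1_{E_j}(Y)\big].$$
By Lemma A.2, at most one of the functions $f_{t_i}^+$ is nonzero at any point, and so $\kappa\sum_{i\ne j}f_{t_i}^+\le f_{t_j}^-$. Together with Lemma A.1, this gives
$$\kappa\sum_{i\ne j}G_{ij}\le\mathbb E\big[f_{t_j}^-(W)\mathbf 1_{E_j}(Y)\big]<\mathbb E\big[f_{t_j}^+(W)\mathbf 1_{E_j}(Y)\big]=G_{jj}.$$
Thus a reduction of size $N+1$ satisfies (1), contradicting $N=N_\kappa(M)$.

Hence $\sup I/\inf I\le\ell_b^{4N}$. By the definition of $I$, each of
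$$b^3w_{\max},\qquad b^3/w_{\min},\qquad b^2w_{\max}/w_{\min}$$
is at most $\ell_b^{4N}$. Letting $b\downarrow e^\varepsilon$ proves (3).

Bernoulli's inequality gives $\ell\le e^{(3\kappa-2)\varepsilon}$, and we also have $\ell\le(3\kappa-2)e^\varepsilon$. Substituting these into (3) proves (4). ∎

### A.2 Proof of Theorem 4.1

The bound follows from (2) and from (3) with $\kappa=1$, where $\ell=e^\varepsilon$.

For sharpness, take $r$ blocks, with block $j$ consisting of the states $(j,0)$, $(j,+)$ and $(j,-)$. Fix $a\in\{e^{-\varepsilon},1,e^\varepsilon\}$ and a small $\xi>0$. Let $q_j^a$ be the law with mass $a\xi$ at $(j,+)$, mass $\xi/a$ at $(j,-)$, and the rest at $(j,0)$. Write $q_j=q_j^1$, $q_0=q_1$ and $q_{r+1}=q_r$. Define
$$\begin{aligned}P^a((j,0),\cdot)&=q_j^a,\\ P^a((j,+),\cdot)&=(1-a\xi^2)\,q_j+a\xi^2\,q_{j+1},\\ P^a((j,-),\cdot)&=(1-\xi/a)\,q_j+(\xi/a)\,q_{j-1}.\end{aligned}$$
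The simulator is $P^1$. Its rows are mixtures of $q_1,\dots,q_r$, so it has rank $r$. On the common support, each entry of $P^a/P^1$ equals $a$, $1/a$ or $1+O(\xi)$. The kernels are therefore $\varepsilon$-close for small $\xi$. They are also irreducible.

Let $\omega$ be the stationary law of $P^a$, and let $\Omega_j$ be the mass of block $j$. The stationary flow arriving in block $j$ has total mass $\Omega_j$. The part that comes from $(j,0)$ is distributed as $q_j^a$, and the rest as $q_j$. Hence $\omega(j,0)=\Omega_j(1-O(\xi))$, and consequently
$$\omega(j,+)=a\xi\,\Omega_j(1+O(\xi)),\qquad\omega(j,-)=(\xi/a)\,\Omega_j(1+O(\xi)).$$
The flows between consecutive blocks balance, so $\omega(j,+)\,a\xi^2=\omega(j+1,-)\,\xi/a$. This gives $\Omega_{j+1}=a^4\xi\,\Omega_j(1+O(\xi))$. It follows that $\Omega_1=1-O(\xi)$ and
$$\omega(r,+)=a^{4r-3}\xi^r(1+O(\xi)).$$
The discounted occupancy of a finite irreducible chain tends to its stationary law as $\gamma\to1$. Letting $\gamma\to1$ and then $\xi\to0$ gives $w(r,+)\to a^{4r-3}$. The choices $a=e^{\pm\varepsilon}$ give the two endpoints. ∎

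### A.3 Proofs of Corollaries 4.2 and 4.4

**Corollary 4.2(a).** Integrate $e^{-c}\le w\le e^c$ against $R\,d_{tr}$. For the total reward, divide by $1-\gamma$ and let $\gamma\uparrow1$, using monotone convergence. A set that is absorbing for $M$ is also absorbing for the real process, by Assumption 1. Its occupancy tends to the probability of entering it as $\gamma\uparrow1$.

**(b)** Suppose that a density with mean 1 takes values in $[u,Ku]$, where $K>1$. Bounding $(z-1)^+$ by its chord shows that the total variation distance is at most
$$\frac{(Ku-1)(1-u)}{(K-1)u}=\frac{K+1-Ku-1/u}{K-1}\le\frac{\sqrt K-1}{\sqrt K+1}=\tanh\frac{\log K}{4}. \tag{10}$$
By (2) and (3), this applies to $w$ with $\log K=(4r-2)\varepsilon$. If $\varepsilon=0$, then $w=1$ and there is nothing to prove.

**(c)** For $\pi\in\Pi$, part (a) gives $J_{te}(\hat\pi)\ge e^{-c}J_{tr}(\hat\pi)\ge e^{-c}J_{tr}(\pi)\ge e^{-2c}J_{te}(\pi)$.

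**(d)** For $0\le i<k$, the process $(x_{i+kt})_{t\ge0}$ satisfies Assumption 1 with kernel $M^k$, initial law $\rho M^i$ and error $k\varepsilon$. Apply Theorem 4.1 with discount $\gamma^k$. Both $d_{te}$ and $d_{tr}$ are mixtures of the resulting $k$ occupancies, with the same coefficients $(1-\gamma)\gamma^i/(1-\gamma^k)$. The bound passes to the mixtures.

**Corollary 4.4.** Let $G$ be a reduction of $M$ that satisfies (1) with $\kappa=e^{2\varepsilon_0}$. The same $m_i$ and $g_j$ define a reduction of the low-rank kernel, whose entries are within $e^{\pm\varepsilon_0}$ of those of $G$. That reduction satisfies (1) with $\kappa=1$. By (2), $N_{e^{2\varepsilon_0}}(M)\le r$, and the claim follows from (4). ∎

### A.4 Proof of Theorem 4.5

If $N_\infty$ is finite, choose $\kappa$ with $N_\kappa(M)=N_\infty$. Every stochastic reduction $M'$ of $M$ has $N_\kappa(M')\le N_\infty$, so (4) gives the upper bounds.

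For the lower bounds, fix a finite $r\le N_\infty$ and $0<\varepsilon'<\varepsilon$. Take the pair $(P^1,P^a)$ from Section A.2 with $a=e^{\varepsilon'}$, and fix its $\xi$, its $\gamma$ and a uniform initial law. Write $P^1=UV$ with $U,V\ge0$, where the rows of $V$ are $q_1,\dots,q_r$.

Principal submatrices inherit (1). So for every $\kappa$ there is an $r\times r$ reduction $G^\kappa$ of $M$ satisfying (1). Rescale its columns to have unit diagonal. Then $G^\kappa$ tends to the identity as $\kappa\to\infty$. Let $M_\kappa$ be $UG^\kappa V$ with its rows normalized. This is a stochastic reduction of $M$, and $M_\kappa\to P^1$.

Let $A_{xy}=P^a_{xy}/P^1_{xy}$ where $P^1_{xy}>0$, and let $A_{xy}=1$ elsewhere. Multiply $M_\kappa$ entrywise by $A$ and normalize the rows to obtain $P_\kappa$. The normalizing constants tend to 1. Hence $P_\kappa\to P^a$, and $P_\kappa$ is $\varepsilon$-close to $M_\kappa$ for large $\kappa$.

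At fixed $\gamma$, occupancies depend continuously on the transition matrix. So $\Gamma_M(\varepsilon)$ is at least every value of $|\log w|$ attained by $(P^1,P^a)$. By Section A.2, $\Gamma_M(\varepsilon)\ge(4r-3)\varepsilon'$. Let $\varepsilon'\uparrow\varepsilon$, and take the supremum over finite $r\le N_\infty$. ∎

### A.5 Proof of Theorem 5.1

**Curvature.** Every $P_\theta$ is $2B$-close to $P_{tr}$. A variance is the smallest mean squared deviation from a constant, so
$$\nabla^2L_n(\theta)=\frac1n\sum_i\mathrm{Cov}_{P_\theta(\cdot\mid x_i)}\phi\ \succeq\ \frac{e^{-2B}}n\sum_i\mathrm{Cov}_{P_{tr}(\cdot\mid x_i)}\phi .$$
We use the matrix Chernoff bound [18, Theorem 1.1]. Consider independent positive semidefinite $p\times p$ matrices of norm at most 1 whose expected sum dominates $n\lambda I$. Their sum dominates $(n\lambda/2)I$ except with probability at most $pe^{-n\lambda/8}$. Thus, with probability at least $1-\delta/2$, the loss $L_n$ is $(e^{-2B}\lambda/2)$-strongly convex on the parameter ball.

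**Gradient.** The vector $\nabla L_n(\theta^*)$ is an average of i.i.d. vectors of norm at most 2. By Assumption 2 and (10), the $L^1$ distance between $P_{te}(\cdot\mid x)$ and $P_{\theta^*}(\cdot\mid x)$ is at most $2\tanh(\zeta/2)\le\zeta$. The mean of the gradient therefore has norm at most $\zeta$.

The distance of the gradient from its mean has expectation at most $2/\sqrt n$. It changes by at most $4/n$ when one sample changes. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\|\nabla L_n(\theta^*)\|_2\le\zeta+\frac2{\sqrt n}+\sqrt{\frac{8\log(2/\delta)}n}\le\zeta+6\sqrt{\frac{\log(2/\delta)}n}=:\eta .$$

**Transfer to returns.** On both events, strong convexity and first-order optimality give $\|\hat\theta-\theta^*\|_2\le2e^{2B}\eta/\lambda$. The kernels $P_{\hat\theta}$ and $P_{\theta^*}$ are $2\|\hat\theta-\theta^*\|_2$-close. Since $\lambda\le1$ and $\zeta\le\eta$, the kernel $P_{te}$ is $(5e^{2B}\eta/\lambda)$-close to $P_{\hat\theta}$.

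Now regard $P_{\hat\theta}$ as the simulator. It is $2B$-close to a kernel of rank at most $r$. Corollary 4.4 bounds the absolute log occupancy ratio by
$$12e^{4B}r\cdot5e^{2B}\eta/\lambda=\alpha$$
for every stationary policy, initial distribution and discount factor. Integrating against $R$ completes the proof. ∎

### A.6 Proof of Theorem 5.2

Take the states $1,\dots,r$, one action, and uniform $d_0$ and $\mu$. The simulator attempts a step up or down with probability $1/2$ each, and stays in place if the step would leave the state space. The attempted direction is determined by the transition. Let $\phi=+1$ for an upward attempt and $\phi=-1$ for a downward one. Its variance is 1 at every state, so $\lambda=1$. Let $R=\mathbf 1\{s=r\}$.

By detailed balance, the stationary law of $P_\theta$ is $\omega_\theta(j)\propto e^{2\theta j}$. For $\theta\le0$ its mean is at most $(r+1)/2$, so
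$$\frac{d}{d\theta}\log\omega_\theta(r)=2\big(r-\mathbb E_{\omega_\theta}[j]\big)\ge r-1 .$$
Take the two environments $\theta=0$ and $\theta=-1/\sqrt n$. For $\gamma$ close enough to 1, their log-returns differ by more than $2(r-1)/(3\sqrt n)$.

The KL divergence between the two data laws is $n\log\cosh(1/\sqrt n)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every test between them therefore errs with probability at least $1/4$ in one environment. An estimate with $|\log(\hat J/J_{te})|<(r-1)/(3\sqrt n)$ identifies the environment, which proves the theorem. ∎
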